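\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\Ta}{\mathbb{T}_A}
\newcommand{\Tb}{\mathbb{T}_B}
\newcommand{\reg}{\mathcal{R}^{(t)}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Rate-Distortion Theorem for Interactive
Function Computation with Reconstruction Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits lossy function computation by two interacting
terminals, each of which must also approximate the value computed by the
other. Rezagah and Erkip described the rate-distortion region of this
problem with one auxiliary random variable per round and one more per
terminal. We give a short, self-contained proof of their theorem for
finite alphabets, including achievability, the converse and the
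cardinality bounds. The proof shows that the two per-terminal variables
can be taken constant. It needs no typical sequences and no convexity
lemma, and in each round the code sends only the index of a rejection
sample modulo an integer. The Markov condition on the per-terminal
variables is understood to hold after every round as well as initially.
An example shows that the theorem is false if it is only imposed initially.
\end{abstract}

\section{Introduction}

When two nodes act on approximate values of functions of their joint data,
each may need to know, at least roughly, which value the other has
obtained. This requirement couples the two decoders. Neither decoder can
then be optimized against a single distortion measure, which is the usual
way of obtaining deterministic single-letter decoders in a converse.

In the one-way problem of Wyner and Ziv \cite{WZ}, the encoder need not
know the output of the decoder. Steinberg \cite{St} required it to know
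this output exactly, and Lapidoth, Mal\"ar and Wigger \cite{LMW} required
it to know the output up to a distortion. To handle several such
constraints at once, \cite{LMW} introduces a second auxiliary random
variable at the encoder.

Two-way communication without coupled decoders was studied by Kaspi
\cite{Ka}, and for function computation by Ma and Ishwar \cite{MI}.
Rezagah and Erkip \cite{RE} combined the two lines of work. Their region
has an auxiliary variable $U_j$ for each round and, following \cite{LMW},
variables $S_A$ and $S_B$ at the terminals. Their argument is the only one
we know of for this theorem. It refers achievability to the random coding
and binning of \cite{EK}, uses a convexity lemma stated without proof, and
appeals to two separate cardinality arguments, from \cite{LMW} for
$S_A,S_B$ and from \cite{MI} for the $U_j$.

In this paper we prove the whole theorem, for finite alphabets and with its
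Markov condition made precise in Remark~\ref{rem:markov}. The main
observation is that $S_A$ and $S_B$ only serve to randomize the decoders.
A randomized decoder is a random lookup table independent of the sources,
and such a table can be appended to $U_1$ at no cost in rate. This removes
$S_A$, $S_B$ and their cardinality argument. The converse then rests on
one factorization, and the bounds on the $U_j$ on a count of linear
equations. For achievability, one union bound over a geometric waiting
time replaces the covering, packing and conditional typicality lemmas.

The tools have precedents. The choice of $U_j$ in the converse is that of
\cite{Ka,MI,RE}. Reading a block code as a locally randomized protocol for
one letter is as in Braverman and Rao \cite[Thm.~3.17]{BR}, and randomized
decoders appear in the closely related sum-rate region of Yassaee, Gohari
and Aref \cite[Thm.~2]{YGA}. Random tables are a form of functional
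representation \cite{EK}, and our cardinality argument is a linear case of
the perturbation method of \cite{GA}. The sampling step is a pared-down
version of \cite[Thm.~4.1]{BR}: one residue replaces the block number, the
hash functions and the feedback used there. Comparable one-round bounds
are proved in \cite{AJW,LA,PKL,PK}, with low-order bits of an index
serving as the message in \cite{PKL}, and \cite{LL} treats general
networks. Our contribution is the elimination of $S_A$ and $S_B$ and the
resulting short proof, which assumes none of these results.

\section{System Model}

We use the model of \cite{RE}. The pairs $(X_i,Y_i)$, $1\le i\le n$, are
i.i.d.\ with pmf $p(x,y)$. Terminal $\Ta$ holds $X^n$ and is interested in
$Z_{A,i}=f_A(X_i,Y_i)$. Terminal $\Tb$ holds $Y^n$ and is interested in
$Z_{B,i}=f_B(X_i,Y_i)$. A \emph{code} consists of $t$ messages
\[
M_j=\begin{cases}
\phi_j(X^n,M^{j-1}),& j\text{ odd},\\
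\phi_j(Y^n,M^{j-1}),& j\text{ even},
\end{cases}
\]
with $M_j\in\mathcal M_j$, and of outputs $(\hat Z_A^n,\hat W_A^n)$ and
$(\hat Z_B^n,\hat W_B^n)$, which are functions of $(X^n,M^t)$ and
$(Y^n,M^t)$ respectively. Here $\hat W_A$ estimates $\hat Z_B$, and
$\hat W_B$ estimates $\hat Z_A$.

For one letter write $O_A=(\hat Z_A,\hat W_A)$ and
$O_B=(\hat Z_B,\hat W_B)$. The four distortions are the following
functions of $(X,Y,O_A,O_B)$:
\begin{align*}
\rho_A&=d_A(Z_A,\hat Z_A), & \rho_{AB}&=d_{AB}(\hat Z_A,\hat W_B),\\
\rho_B&=d_B(Z_B,\hat Z_B), & \rho_{BA}&=d_{BA}(\hat Z_B,\hat W_A).
\end{align*}
The index $k$ always ranges over $\{A,B,AB,BA\}$, and $\bar\rho_k$ is the
average of $\rho_k$ over the $n$ letters. The \emph{cost} of a code is the
vector of its $t$ rates $\frac1n\log|\mathcal M_j|$ and its four
distortions $E\bar\rho_k$. Logarithms are to base two, and vectors are
compared componentwise.

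Let $R=(R_1,\dots,R_t)$ and $D=(D_A,D_B,D_{AB},D_{BA})$. The vector
$(R,D)$ is \emph{achievable} if, for every $\epsilon>0$ and all large $n$,
some code has cost at most $(R,D)+\epsilon\mathbf 1$. The
\emph{constrained-reconstruction rate-distortion region} $\reg(D)$ is the
set of $R$ for which $(R,D)$ is achievable.

As in \cite{LMW,MI}, discrete alphabets are taken to be finite, and
distortion measures take values in $[0,\infty)$. (With infinite alphabets
the theorem can fail: the measure $d_A(z,\hat z)=1/\hat z$ on the positive
integers lets codes approach $D_A=0$, although no random variable attains
it.)

A Markov chain $S-V-V'-S'$ means that $p(s,s'|v,v')=p(s|v)p(s'|v')$. It
remains valid when $S$ is replaced by a function of $(S,V)$ and $S'$ by a
function of $(S',V')$.

\section{Main Result}

For random variables $U_1,\dots,U_t$ jointly distributed with
$(X,Y)\sim p(x,y)$, put
\begin{equation}\label{eq:rate}
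r_j=\begin{cases}
I(X;U_j|Y,U^{j-1}),& j\text{ odd},\\
I(Y;U_j|X,U^{j-1}),& j\text{ even}.
\end{cases}
\end{equation}
The following is Theorem~1 of \cite{RE}, with smaller alphabets.

\begin{theorem}\label{thm:main}
For memoryless sources and finite alphabets, $R\in\reg(D)$ if and only if
there are finite-valued random variables $U^t,S_A,S_B$ with
\begin{align}
&U_j-(X,S_A,U^{j-1})-Y, && j\text{ odd},\label{eq:odd}\\
&U_j-(Y,S_B,U^{j-1})-X, && j\text{ even},\label{eq:even}\\
&S_A-(X,U^j)-(Y,U^j)-S_B, && 0\le j\le t,\label{eq:S}
\end{align}
and outputs $O_A$ and $O_B$, functions of $(X,S_A,U^t)$ and $(Y,S_B,U^t)$
respectively, such that $R_j\ge r_j$ for all $j$ and $E\rho_k\le D_k$ for
all $k$. Moreover, one can take $|\mathcal S_A|=|\mathcal S_B|=1$ and
\begin{equation}\label{eq:card}
|\mathcal U_j|\le\begin{cases}
|\mathcal X|\prod_{l<j}|\mathcal U_l|+t-j+5,& j\text{ odd},\\
|\mathcal Y|\prod_{l<j}|\mathcal U_l|+t-j+5,& j\text{ even}.
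\end{cases}
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app}.
\end{IEEEproof}

\begin{remark}\label{rem:markov}
In \cite{RE}, only the case $j=0$ of \eqref{eq:S} is displayed. The other
cases are automatic when the joint pmf is built in the usual way, as the
product of $p(x,y)p(s_A|x)p(s_B|y)$, the kernels $p(u_j|x,s_A,u^{j-1})$
for odd $j$, and the kernels $p(u_j|y,s_B,u^{j-1})$ for even $j$. Indeed,
for fixed $u^j$ the pmf of $(X,Y,S_A,S_B,U^j)$ is then $p(x,y)$ times a
function of $(x,s_A)$ times a function of $(y,s_B)$. They also hold for
the variables in the converse of \cite{RE}, by \eqref{eq:split} below.

Some such reading is necessary. Let $t=1$, let $Y$ and $S_A$ be constant,
let $X$ and $S_B$ be independent fair bits, and let $U_1=X\oplus S_B$.
Then \eqref{eq:odd} and $S_A-X-Y-S_B$ hold, $r_1=0$, and $X$ is a function
of $(S_B,U_1)$. Without \eqref{eq:S} for $j=1$, the theorem would let
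$\Tb$ reproduce $X$ with zero Hamming distortion at rate zero. Our
converse produces constant $S_A$ and $S_B$, so it is valid under every
reading.
\end{remark}

\begin{remark}
The bounds in \cite{RE} are $|\mathcal S_A|,|\mathcal S_B|\le2$ and
\eqref{eq:card} with $|\mathcal X||\mathcal S_A|$ and
$|\mathcal Y||\mathcal S_B|$ in place of $|\mathcal X|$ and
$|\mathcal Y|$. They follow from Theorem~\ref{thm:main}.
\end{remark}

\begin{remark}
The proof never uses the form of the $\rho_k$. It applies to any finite
number $\kappa$ of nonnegative functions of $(X,Y,O_A,O_B)$, with
$\kappa+1$ in place of $5$ in \eqref{eq:card} and with $S_A,S_B$ still
constant.
\end{remark}

The \emph{common-reconstruction region} $\reg_{CR}(D_A,D_B)$ is defined by
replacing the constraints on $\bar\rho_{AB}$ and $\bar\rho_{BA}$ with
$\Pr(\hat W_B^n\ne\hat Z_A^n)\le\epsilon$ and
$\Pr(\hat W_A^n\ne\hat Z_B^n)\le\epsilon$. Our code also gives the
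identity in \cite[Cor.~1]{RE} directly.

\begin{corollary}
For finite alphabets and Hamming measures $d_{AB}$ and $d_{BA}$,
\[
\reg_{CR}(D_A,D_B)=\reg(D_A,D_B,0,0).
\]
\end{corollary}
\begin{IEEEproof}
Expected Hamming distortion is at most the block error probability, which
gives ``$\subseteq$''. If $D_{AB}=D_{BA}=0$, then
$\hat W_B^n=\hat Z_A^n$ and $\hat W_A^n=\hat Z_B^n$ almost surely in the
ideal run of Appendix~\ref{app}. Block errors can therefore be included in
the event $\mathcal B$ there without changing its probability, which gives
``$\supseteq$''.
\end{IEEEproof}

\section{Conclusion}

We have given an elementary proof of the finite-alphabet rate-distortion
theorem for interactive function computation with reconstruction
constraints. It shows that these constraints call for no additional
auxiliary variables. The region has the form found by Ma and Ishwar, with
two more distortion inequalities.

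\appendices
\section{Proof of Theorem \ref{thm:main}}\label{app}

A \emph{scheme} is a family of finite-valued random variables
$(X,Y,U^t,O_A,O_B)$ with $(X,Y)\sim p(x,y)$ and
\begin{gather}
\begin{aligned}
&U_j-(X,U^{j-1})-Y, && j\text{ odd},\\
&U_j-(Y,U^{j-1})-X, && j\text{ even},
\end{aligned}\label{eq:msg}\\
O_A-(X,U^t)-(Y,U^t)-O_B.\label{eq:out}
\end{gather}
Its \emph{cost} is the vector of the rates $r_j$ in \eqref{eq:rate} and
the distortions $\delta_k=E\rho_k$. A scheme is \emph{plain} if $O_A$ is a
function of $(X,U^t)$, $O_B$ is a function of $(Y,U^t)$, and
\eqref{eq:card} holds. We pass from plain schemes to codes, from codes to
schemes, and from schemes to plain schemes.

\subsection{Achievability}

Suppose a sender knows a pmf $P$ and a receiver knows a pmf $Q$ on a set
$\mathcal V$ of size $N$. Fix $\gamma>0$ and an integer $L\ge1$. Both see
i.i.d.\ uniform points $(V_\ell,\xi_\ell)$, $\ell\ge1$, of
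$\mathcal V\times[0,1]$. Point $\ell$ lies \emph{below} a function $g$ if
$\xi_\ell<g(V_\ell)$.

The sender finds the index $K$ of the first point below $P$ and sends
$K\bmod L$. The receiver finds the first index $K'\equiv K\pmod L$ whose
point lies below $\gamma Q$. Both indices exist almost surely.

\begin{lemma}\label{lem:sample}
\emph{[One round]} We have $V_K\sim P$ and
\[
\Pr(K'\ne K)\le\Pr\big(P(V_K)>\gamma Q(V_K)\big)+\gamma/L.
\]
\end{lemma}
\begin{IEEEproof}
A point lies below $P$ and has first coordinate $v$ with probability
$P(v)/N$. Hence $V_K\sim P$, and $K$ is geometric with mean $N$.

If $P(V_K)\le\gamma Q(V_K)$, then point $K$ lies below $\gamma Q$. An error
then requires an $\ell<K$ such that point $\ell$ lies below $\gamma Q$ and
$L$ divides $K-\ell$. For fixed $\ell$, the event that $K>\ell$ and point
$\ell$ lies below $\gamma Q$ has probability at most
$\Pr(K\ge\ell)\gamma/N$. Given this event, $K-\ell$ is geometric on
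$\{1,2,\dots\}$. Its pmf is nonincreasing, so it is a multiple of $L$ with
probability at most $1/L$. The union bound over $\ell$ gives
$\sum_\ell\Pr(K\ge\ell)\gamma/(NL)=\gamma/L$.
\end{IEEEproof}

We now show that \emph{the cost of a plain scheme is achievable}. Fix
$\epsilon>0$. Each terminal keeps its own copy of sequences
$\mathbf U_j\in\mathcal U_j^n$. In round $j$ the terminals run the
procedure above with fresh points and
\[
\mathcal V=\mathcal U_j^n,\quad
\gamma=2^{n(r_j+\epsilon/2)},\quad
L=\lfloor2^{n(r_j+\epsilon)}\rfloor .
\]
For odd $j$ the sender is $\Ta$, and $P$ and $Q$ are the products over the
$n$ letters of the scheme's kernels $p(u_j|x,u^{j-1})$ and
$p(u_j|y,u^{j-1})$. Each terminal evaluates its kernel on its own source
and its own copies. For even $j$ the roles are exchanged. Kernels are
chosen arbitrarily where the conditioning event has probability zero. The
sender records $V_K$ as its copy of $\mathbf U_j$, and the receiver
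records $V_{K'}$. After round $t$, both apply the scheme's output
functions letter by letter.

Compare this with the \emph{ideal run}, which uses the same sources and
points, but in which the receiver's copy is corrected to $V_K$ after each
round. The points of a round are independent of the sources and of earlier
rounds. So by Lemma~\ref{lem:sample}, the $n$ letters of the ideal run are
i.i.d.\ copies of the scheme. In an odd round of this run,
$\log\big(P(V_K)/Q(V_K)\big)$ is therefore a sum of $n$ i.i.d.\ terms with
mean
\[
H(U_j|Y,U^{j-1})-H(U_j|X,U^{j-1})=r_j,
\]
where we used \eqref{eq:msg}. Even rounds are symmetric.

Let $\mathcal B$ be the event that, in the ideal run, $K'\ne K$ in some
round or $\bar\rho_k>\delta_k+\epsilon/2$ for some $k$. Since
$\gamma/L\to0$, Lemma~\ref{lem:sample} and the weak law of large numbers
give $\Pr(\mathcal B)\to0$. Outside $\mathcal B$ no correction is made, so
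the two runs coincide.

Fix a realization of the points for which all the finitely many possible
searches terminate, and given which $\mathcal B$ has probability at most
$\Pr(\mathcal B)$. This yields a deterministic code with rates at most
$r_j+\epsilon$ and, for all large $n$,
\[
E\bar\rho_k\le\delta_k+\epsilon/2+\Pr(\mathcal B)\max\rho_k
\le\delta_k+\epsilon .
\]

\subsection{Converse}

We show that \emph{every code yields a scheme of no greater cost}. Let
$\tau$ be uniform on $\{1,\dots,n\}$ and independent of the sources. Let
$(X,Y,O_A,O_B)$ be the $\tau$-th letters of the sources and outputs, so
that $E\rho_k=E\bar\rho_k$. Put
\[
C=(\tau,X^{\tau-1},Y_{\tau+1}^n),\quad U_1=(C,M_1),
\]
and $U_j=M_j$ for $j\ge2$. The pair $(X,Y)$ has pmf $p(x,y)$ and is
independent of $C$.

Condition on a value of $(C,M^j)$ with $\tau=i$. The pmf of $(X^n,Y^n)$ is
then proportional to $\prod_l p(x_l,y_l)$ times indicators, each of which
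involves only $x^n$ or only $y^n$. In each factor with $l\ne i$, one of the
two arguments is fixed by $C$. The pmf thus has the form
$p(x_i,y_i)\,\alpha(x^n)\,\beta(y^n)$. Conditioning also on $(X,Y)$ gives
\begin{equation}\label{eq:split}
X^n-(X,C,M^j)-(Y,C,M^j)-Y^n
\end{equation}
for $0\le j\le t$.

The case $j=t$ gives \eqref{eq:out}. Since $M_j$ is a function of
$M^{j-1}$ and the sender's source, the case $j-1$ gives \eqref{eq:msg} for
round $j$. For round $1$ we also use the independence of $C$ and $(X,Y)$.
So we have a scheme.

By the chain rule and \eqref{eq:split}, for $0\le j\le t$,
\begin{align*}
H(X^n|Y^n,M^j)&=\sum_{i=1}^nH(X_i|X^{i-1},Y^n,M^j)\\
&=nH(X|Y^n,C,M^j)\\
&=nH(X|Y,C,M^j).
\end{align*}
The last expression equals $nH(X|Y,U^j)$, for $j=0$ again by the
independence of $C$. Subtracting consecutive identities gives, for odd $j$,
\[
nr_j=I(X^n;M_j|Y^n,M^{j-1})\le\log|\mathcal M_j|.
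\]
For even $j$, expand $H(Y^n|X^n,M^j)$ in the same way, starting from the
last letter.

\subsection{Auxiliary Variables and Cardinalities}

\begin{lemma}\label{lem:plain}
\emph{[Reduction]} Every scheme has the same cost as some plain scheme.
\end{lemma}
\begin{IEEEproof}
Draw random tables $F$ and $G$ with entries
\[
F(x,u^t)\sim p(o_A|x,u^t),\quad G(y,u^t)\sim p(o_B|y,u^t),
\]
all independent of each other and of $(X,Y,U^t)$. By \eqref{eq:out},
replacing the outputs with $F(X,U^t)$ and $G(Y,U^t)$ preserves the joint
pmf of the scheme. Now replace $U_1$ with $(U_1,F,G)$, which is still
finite-valued. Since $(F,G)$ is independent of the original $(X,Y,U^t)$,
the chains \eqref{eq:msg} and the rates are unaffected. The outputs have
become functions of $(X,U^t)$ and $(Y,U^t)$.

Keeping these functions, we shrink $\mathcal U_1,\dots,\mathcal U_t$ in
this order. Take $j$ odd; the even case is symmetric. Let
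$c:\mathcal U_j\to[0,\infty)$ satisfy
\begin{equation}\label{eq:norm}
\sum_{u_j}c(u_j)\,p(u_j|x,u^{j-1})=1\quad\text{for all }(x,u^{j-1}).
\end{equation}
Multiplying the $j$-th kernel by $c(u_j)$ gives another scheme, whose
joint pmf is $c(u_j)$ times the old one.

The pmf of $(X,Y,U^{j-1})$ is unchanged, and so are $r_1,\dots,r_{j-1}$
and $H(X|Y,U^{j-1})$. The conditional pmf of all variables given $U_j=u_j$
is also unchanged whenever $c(u_j)>0$. Hence $H(X|Y,U^j)$, the rates
$r_{j+1},\dots,r_t$ and the four distortions are linear in $c$. If these
$t-j+5$ quantities keep their values, so does the cost.

Together with \eqref{eq:norm}, this is a system of
$|\mathcal X|\prod_{l<j}|\mathcal U_l|+t-j+5$ linear equations, with the
nonnegative solution $c\equiv1$. Take a nonnegative solution of minimal
support. The columns of the system on this support are linearly
independent, since otherwise we could move $c$ along a dependence until
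one more entry vanished. So the support is no larger than the number of
equations. Deleting the letters outside it gives \eqref{eq:card} for this
$j$ and leaves the earlier alphabets as they were.
\end{IEEEproof}

We can now finish. By \eqref{eq:card}, plain schemes have, up to
relabeling, finitely many choices of alphabets and output functions. For
each choice, the cost is a continuous function of the kernels, which range
over a compact set. So the costs of plain schemes form a compact set.

If $(R,D)$ is achievable, the converse and Lemma~\ref{lem:plain} give, for
every $\epsilon>0$, a plain scheme of cost at most
$(R,D)+\epsilon\mathbf 1$. By compactness, some plain scheme has cost at
most $(R,D)$. With $S_A$ and $S_B$ constant, it meets every condition of
the theorem, including \eqref{eq:card}.

In the other direction, take any variables satisfying the conditions of
the theorem, with arbitrary finite alphabets. For odd $j$, \eqref{eq:S}
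and \eqref{eq:odd} give
\begin{align*}
I(U_j;Y|X,U^{j-1})&\le I(S_A;Y|X,U^{j-1})\\
&\quad+I(U_j;Y|X,S_A,U^{j-1})=0,
\end{align*}
and even $j$ is symmetric by \eqref{eq:even}. Thus \eqref{eq:msg} holds,
and \eqref{eq:out} follows from \eqref{eq:S} with $j=t$. So
$(X,Y,U^t,O_A,O_B)$ is a scheme of cost at most $(R,D)$. By
Lemma~\ref{lem:plain} this is the cost of a plain scheme, and hence
$(R,D)$ is achievable. \hfill$\blacksquare$

\begin{thebibliography}{15}

\bibitem{WZ}
A.~D. Wyner and J.~Ziv, ``The rate-distortion function for source coding
with side information at the decoder,'' \emph{IEEE Trans. Inf. Theory},
vol.~22, no.~1, 1976.

\bibitem{St}
Y.~Steinberg, ``Coding and common reconstruction,'' \emph{IEEE Trans. Inf.
Theory}, vol.~55, no.~11, 2009.

\bibitem{LMW}
A.~Lapidoth, A.~Mal\"ar, and M.~Wigger, ``Constrained source coding with
side information,'' arXiv:1301.5109, 2013.

\bibitem{Ka}
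A.~H. Kaspi, ``Two-way source coding with a fidelity criterion,''
\emph{IEEE Trans. Inf. Theory}, vol.~31, no.~6, 1985.

\bibitem{MI}
N.~Ma and P.~Ishwar, ``Distributed source coding for interactive function
computation,'' arXiv:0801.0756, 2008.

\bibitem{RE}
F.~Ebrahim Rezagah and E.~Erkip, ``Interactive function computation with
reconstruction constraints,'' arXiv:1310.2291, 2013.

\bibitem{EK}
A.~El~Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge
University Press, 2011.

\bibitem{BR}
M.~Braverman and A.~Rao, ``Information equals amortized communication,''
arXiv:1106.3595, 2011.

\bibitem{YGA}
M.~H. Yassaee, A.~Gohari, and M.~R. Aref, ``Channel simulation via
interactive communications,'' arXiv:1203.3217, 2012.

\bibitem{GA}
A.~A. Gohari and V.~Anantharam, ``Evaluation of Marton's inner bound for
the general broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~58,
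no.~2, 2012.

\bibitem{AJW}
A.~Anshu, R.~Jain, and N.~A. Warsi, ``A unified approach to source and
message compression,'' arXiv:1707.03619, 2017.

\bibitem{LA}
C.~T. Li and V.~Anantharam, ``A unified framework for one-shot
achievability via the Poisson matching lemma,'' arXiv:1812.03616, 2018.

\bibitem{PKL}
B.~Phan, A.~Khisti, and C.~Louizos, ``Importance matching lemma for lossy
compression with side information,'' arXiv:2401.02609, 2024.

\bibitem{PK}
B.~Phan and A.~Khisti, ``Channel simulation and distributed compression
with ensemble rejection sampling,'' arXiv:2510.05552, 2025.

\bibitem{LL}
Y.~Liu and C.~T. Li, ``One-shot coding over general noisy networks,''
arXiv:2402.06021, 2024.

\end{thebibliography}
\end{document}
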